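\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathsf E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cM}{\mathcal M}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stable observation sets in linear prediction theory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{60G25, 42A10, 43A46.}

\begin{abstract}
Let $G$ be an LCA group and let $S$ be a closed subset of $G$ with $0\notin S$. The value at $0$ of a weakly stationary process on $G$ is predicted linearly from its values on $S$, the predictor being computed from a spectral measure which is close to the true one in total variation. Unless $S$ is a finite union of cosets, a Baire generic spectral density admits arbitrarily small perturbations which make the true mean square error arbitrarily large. For $G=\Z$ there is a converse: if $S$ is the union of a periodic set and a finite set, then the predictor and its errors are continuous at every spectral measure whose absolutely continuous part has an a.e. positive density. For $G=\R$ the same alternative holds. There the stable sets are those unions of a discrete periodic set and a finite set which satisfy a finite-dimensional interpolation condition.
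\end{abstract}

\maketitle

\section{Introduction}

The best linear predictor of a weakly stationary process is determined by a spectral measure which is known only approximately. In 1963 Kolmogorov asked whether a small error in this measure leads to a small error in the prediction, cf.~\cite{Roz,FK}. The answer depends on the set of points at which the process is observed. We determine the sets for which it is affirmative, in discrete and in continuous time, when the error in the measure is measured by total variation and the true spectrum is non-degenerate.

Let $G$ be an LCA group with dual group $\Gamma$, let $\lambda$ be a Haar measure on $\Gamma$, and let $e_x$ be the character of $\Gamma$ given by $x\in G$. Denote by $\cM$ the cone of finite non-negative regular Borel measures on $\Gamma$, equipped with the total variation norm $\|\cdot\|$. Let $\cM_a$ be the subcone of measures $w\,d\lambda$. We call $\mu\in\cM$ \emph{non-degenerate} if $\lambda\ll\mu$.

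For $S\subseteq G$, let $\cT(S)$ be the linear span of $\{e_x:x\in S\}$ and let $[\cT(S)]_\mu$ be its closure in $L^2(\mu)$. The predictor of the value at $0$ is the orthogonal projection $\phi_\mu$ of $1$ onto $[\cT(S)]_\mu$. It is unchanged if $S$ is replaced by its closure, and it equals $1$ if this closure contains $0$. Therefore we always assume that \emph{$S$ is closed and $0\notin S$}. If $\mu_0$ is the true measure, $\mu$ is its estimate and $\mu_0\ll\mu$, then the computed error and the true error of $\phi_\mu$ are
\[
 d(\mu)=\int|1-\phi_\mu|^2\,d\mu ,\qquad d(\mu,\mu_0)=\int|1-\phi_\mu|^2\,d\mu_0 .
\]
Following Frank and Klotz \cite{FK}, for $\lim\|\mu_n-\mu_0\|=0$ and $\mu_0\ll\mu_n$ we consider the relations
\begin{itemize}
\item[(R1)] $\lim d(\mu_n)=d(\mu_0)$,
\item[(R2)] $\lim d(\mu_n,\mu_0)=d(\mu_0)$,
\item[(R3)] $\lim\int|\phi_{\mu_n}-\phi_{\mu_0}|^2\,d\mu_0=0$.
\end{itemize}

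Rozanov \cite{Roz} proved (R1) and (R2) for arbitrary $S\subseteq\R$ under the one-sided condition $\mu_n\ge\mu_0$. For later work on stability of prediction see \cite{Mol,SB} and the references in \cite{FK}. The paper \cite{FK} is our starting point. It extends Rozanov's theorem to LCA groups and compares four kinds of observation sets. For a half-line of $\Z$ and for $\Z\setminus\{0\}$ it gives counterexamples. For finite sets, for a coset with countable annihilator, and for the union of the two, it proves (R3) under linear independence assumptions. We know of no earlier result which derives the structure of a general observation set from its stability. To state ours, we name the two kinds of behaviour that occur.

\begin{definition}\label{d1.1}
(i) The set $S$ is \emph{strongly stable at} $\mu_0\in\cM$ if there is a constant $C$ such that
\[
 |d(\mu)-d(\mu_0)|+|d(\mu,\mu_0)-d(\mu_0)|+\int|\phi_\mu-\phi_{\mu_0}|^2\,d\mu_0\le C\|\mu-\mu_0\|
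\]
for all $\mu\in\cM$ which are sufficiently close to $\mu_0$ and satisfy $\mu_0\ll\mu$.

(ii) The set $S$ is \emph{explosive at} $\mu_0\in\cM_a$ if there are $\mu_n\in\cM_a$ with $\mu_0\ll\mu_n$, $\lim\|\mu_n-\mu_0\|=0$ and $\lim d(\mu_n,\mu_0)=\infty$. It is \emph{generically explosive} if, for each $\nu\in\cM_a$, it is explosive at all points of a dense $G_\delta$ subset of $\{\mu_0\in\cM_a:\mu_0\ge\nu\}$.
\end{definition}

Strong stability implies (R1)--(R3). In (ii) one may take $\nu=0$. For $G=\Z$ one may also take $\nu=\lambda$, so the explosion is not caused by zeros of the true density.

\begin{theorem}\label{t1.2}
Let $G$ be any LCA group. If $S$ is not a finite union of cosets of closed subgroups, then $S$ is generically explosive.
\end{theorem}

Single points count as cosets. For stationary sequences the condition is exact.

\begin{theorem}\label{t1.3}
Let $G=\Z$. The following assertions are equivalent:
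\begin{itemize}
\item[(i)] $S$ is the union of a periodic set and a finite set, either of which may be empty.
\item[(ii)] $S$ is strongly stable at every non-degenerate $\mu_0$.
\item[(iii)] Relation {\rm(R2)} holds whenever $\mu_0$ is non-degenerate, $\mu_0\ll\mu_n$ and $\lim\|\mu_n-\mu_0\|=0$.
\item[(iv)] The function $d$ is Lipschitz on some non-empty open subset of $\cM_a$.
\end{itemize}
If they fail, then $S$ is generically explosive, and the densities of the measures $\mu_n$ in Definition \ref{d1.1}(ii) can be chosen to be strictly positive trigonometric polynomials.
\end{theorem}

In particular, every infinite subset of the past is generically explosive, however sparse it is. The same is true of every set with finite complement.

In continuous time an arithmetic condition appears. Let $a>0$ and let $A$ be a set of $m$ real numbers which are pairwise incongruent modulo $a$. For $x\in\R$ and $k_1,\dots,k_m\in\Z$ consider the linear system
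\begin{equation}\label{e1.1}
 \sum_{\alpha\in A}c_\alpha\,{\rm e}^{2\pi{\rm i}\alpha k_j/a}={\rm e}^{2\pi{\rm i}xk_j/a},\qquad j=1,\dots,m .
\end{equation}
We say that condition $({\rm I}_x)$ holds if the solutions $(c_\alpha)$ of all non-singular systems \eqref{e1.1} form a bounded set. For $A=\emptyset$ the condition is regarded as satisfied.

\begin{theorem}\label{t1.4}
Let $G=\R$. Suppose that $S=(A+a\Z)\cup F$, where $a$ and $A$ are as above, $F$ is finite, and $({\rm I}_x)$ holds for all $x\in F\cup\{0\}$. Then $S$ is strongly stable at every non-degenerate $\mu_0$. If $S$ has no such representation, then it is generically explosive.
\end{theorem}

For instance, if $0<\alpha<\frac12$, then $\{-\alpha,\alpha\}+\Z$ belongs to the first class exactly when $\alpha$ is rational, cf.~Example \ref{e6.3}.

Section 2 relates both parts of Definition \ref{d1.1} to one property, the uniform boundedness of the predictors on an open set of measures. In Section 3 analytic continuation in the measure turns this property into inequalities on tori whose constants do not depend on the dimension.

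Section 4 derives three combinatorial rules from these inequalities and proves Theorem \ref{t1.2}. The conclusion resembles the idempotent theorem of Helson \cite{Hel} and Cohen \cite{Coh}. That theorem is not applicable, since no bounded projection on $L^1$ is at hand. Moreover, complements of cosets, which it allows, are in general excluded here.

Section 5 treats periodic observations and completes the proof of Theorem \ref{t1.3}. Example \ref{e5.4} shows that the non-degeneracy of $\mu_0$ cannot be omitted. Section 6 contains the proof of Theorem \ref{t1.4}. Unlike \cite{FK}, we deal with $L^2$ only, and we do not classify the sets which satisfy (R1) alone.

\section{General results}

Write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the scalar product and the norm of $L^2(\mu)$, and $P_\mu$ for the orthogonal projection onto $[\cT(S)]_\mu$. For $q\in\cT(G)$ set
\[
 R_\mu q=q-P_\mu q,\qquad N_\mu(q)=\|R_\mu q\|_\mu^2,\qquad f_\mu=R_\mu1=1-\phi_\mu .
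\]
If a set other than $S$ is meant, it is shown as a superscript. Pointwise bounds for $R_\mu q$ are understood $\mu$-a.e. Part (i) of the first lemma is essentially Rozanov's theorem, cf.~\cite[Thm.~3.10]{FK}.

\begin{lemma}\label{l2.1}
Let $\mu\le\nu$ and $\nu_t=\mu+t(\nu-\mu)$, $t\in(0,1]$.
\begin{itemize}
\item[(i)] We have $\|R_\nu q-R_\mu q\|_\mu^2\le N_\nu(q)-N_\mu(q)$. For $t\to0$, $N_{\nu_t}(q)\to N_\mu(q)$ and $R_{\nu_t}q\to R_\mu q$ in $L^2(\mu)$.
\item[(ii)] If $|R_{\nu_t}q|\le M$ for all $t$, then $N_\nu(q)-N_\mu(q)\le M^2\|\nu-\mu\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $P_\nu q\in[\cT(S)]_\mu$, the Pythagorean theorem gives the inequality in (i). For every $\tau\in\cT(S)$ we have $N_\mu(q)\le N_{\nu_t}(q)\le\|q-\tau\|^2_{\nu_t}$. This yields the first limit relation, and hence the second. Finally, $[\cT(S)]_{\nu_t}=[\cT(S)]_\nu$, so in case (ii)
\[
 N_\nu(q)\le\|R_{\nu_t}q\|_\nu^2\le N_{\nu_t}(q)+M^2\|\nu-\mu\| .
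\]
Let $t\to0$.
\end{proof}

\begin{corollary}\label{c2.2}
If $|f_\mu|\le M$ for all $\mu\in\cM$ in a ball around $\mu_0$, then $S$ is strongly stable at $\mu_0$, and $d$ is Lipschitz near $\mu_0$.
\end{corollary}

\begin{proof}
Let $\mu,\nu$ be close to $\mu_0$, and set $\Delta=\|\mu-\nu\|$ and $\mu'=\min(\mu,\nu)$. Lemma \ref{l2.1}, applied to $\mu'\le\mu$ and $\mu'\le\nu$, gives $|d(\mu)-d(\nu)|\le M^2\Delta$ and $\|f_\mu-f_\nu\|^2_{\mu'}\le4M^2\Delta$. If $\nu\ll\mu$, then also $\|f_\mu-f_\nu\|^2_{\nu-\mu'}\le4M^2\Delta$ and $|d(\mu,\nu)-d(\mu)|\le M^2\Delta$.
\end{proof}

We shall also need complex weights.

\begin{lemma}\label{l2.3}
Let $w\in L^\infty(\mu)$ and $\re w\ge c>0$. There is a unique $\psi_w\in[\cT(S)]_\mu$ with $P_\mu(w(1-\psi_w))=0$. It satisfies $\|\psi_w\|_\mu\le c^{-1}\|w\|_\mu$ and depends holomorphically on $w$. For real $w$ it equals $\phi_{w\mu}$. Its derivative at $w=1$ in the direction $g$ is $P_\mu(gf_\mu)$.
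\end{lemma}

\begin{proof}
The operator $P_\mu wP_\mu$ on $[\cT(S)]_\mu$ has real part at least $c$, so it has an inverse of norm at most $c^{-1}$. Thus $\psi_w=(P_\mu wP_\mu)^{-1}P_\mu w$. For real $w$ the defining equation is the normal equation for $\phi_{w\mu}$. Differentiating it gives the last assertion.
\end{proof}

Let $\cM_b$ be the set of measures in $\cM_a$ with bounded density. The following property is central to the paper.
\begin{itemize}
\item[(B)] There are a non-empty open set $U\subseteq\cM_a$ and a constant $M$ such that $|f_\mu|\le M$ for all $\mu\in U\cap\cM_b$.
\end{itemize}

\begin{proposition}\label{p2.4}
If {\rm(B)} fails, then $S$ is generically explosive, and $d$ is not Lipschitz on any non-empty open subset of $\cM_a$. For $G=\Z$ the densities of the exploding sequences can be chosen to be strictly positive trigonometric polynomials.
\end{proposition}

\begin{proof}
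For $G=\Z$ let $\mathcal D$ consist of the measures whose density is a strictly positive trigonometric polynomial. Otherwise let $\mathcal D=\cM_b$. We first check that a uniform bound for $f_\mu$ on $U\cap\mathcal D$, with $U$ open, extends to $U\cap\cM_b$. Let $G=\Z$ and $0<c\le w\le C$, and let $w_k$ be the Fej\'er means of $w$. The normal equations give
\[
 c\,\|f_{w_k\lambda}-f_{w\lambda}\|_\lambda\le\|(w_k-w)f_{w\lambda}\|_\lambda\to0 .
\]
For a general bounded $w$ use $w+t$ and Lemma \ref{l2.1}(i). Hence the functions $f_\mu$, $\mu\in U\cap\mathcal D$, are not uniformly bounded for any non-empty open $U$.

Set $f_\mu=0$ where the density of $\mu$ vanishes. Then $\mu_0\mapsto\int|f_\mu|^2d\mu_0$ is lower semicontinuous on $\cM_a$, so the set
\[
 O_n=\bigcup_{\mu\in\mathcal D}\Big\{\mu_0\in\cM_a:\ \|\mu_0-\mu\|<\frac1n,\ \int|f_\mu|^2\,d\mu_0>n\Big\}
\]
is open. Given $\mu'\in\cM_a$ and $0<\varepsilon<\frac1{2n}$, choose $\mu\in\mathcal D$ with $\|\mu-\mu'\|<\varepsilon$ such that $E=\{|f_\mu|^2>n/\varepsilon\}$ has positive $\mu$-measure. Then $\mu'+\varepsilon\mu(E)^{-1}1_E\mu\in O_n$. Thus $O_n$ meets the complete metric space $\{\mu_0\in\cM_a:\mu_0\ge\nu\}$ in a dense set, and by Baire's theorem so does $\bigcap_nO_n$.

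Let $\mu_0\in\bigcap_nO_n$, and let $\mu\in\mathcal D$ witness that $\mu_0\in O_n$. For $G=\Z$ take $\mu_n=\mu$. In general take $\mu_n=\mu+t\mu_0$. By Lemma \ref{l2.1}(i) and Fatou's lemma, $d(\mu_n,\mu_0)>n$ for a suitable $t\in(0,\frac1n)$.

Finally, $d(\mu)-d(\mu-t1_E\mu)\ge t\int_E|f_\mu|^2d\mu$ for all Borel sets $E$ and $t\in(0,1)$. So a Lipschitz constant $L$ on an open set would give $|f_\mu|^2\le L$ there.
\end{proof}

\section{Inequalities on tori}

In this section and the next we assume (B). Since $f_{c\mu}=f_\mu$ for $c>0$, we may suppose that $U$ is the ball of radius $\varepsilon$ around a probability measure $\mu_*\in\cM_b$.

A map $\pi:\Z^n\to G$ is called affine if $\pi(y)=x_0+\sum_jy_jx_j$ with $x_0,\dots,x_n\in G$. It need not be injective.

\begin{definition}\label{d3.1}
A set $\Lambda\subseteq\Z^n$ is a \emph{pattern} if, on each finite subset of $\Z^n$, it coincides with $\pi^{-1}(S)$ for some affine map $\pi$.
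\end{definition}

The preimage of a pattern under an affine map $\Z^k\to\Z^n$ is a pattern. On the torus $\T^n$, written multiplicatively, let $\mes$ be the normalized Haar measure and $\|\cdot\|_p$ the corresponding norms. By $h_\Lambda$ we denote the part of the Fourier series of $h$ with frequencies in $\Lambda$.

\begin{proposition}\label{p3.2}
For every $\delta>0$ there is $\eta>0$ such that the following holds for all $n$, all patterns $\Lambda\subseteq\Z^n$, all $\tau\in\cT(\Lambda)$ and all bounded Borel functions $h$ on $\T^n$.
\begin{itemize}
\item[(i)] If $\mes(h\ne\tau)\le\eta$, then $\|h-h_\Lambda\|_2\le\delta\|h\|_4$.
\item[(ii)] If $h$ is a trigonometric polynomial, then $\|h_\Lambda\|_1\le\delta\|h_\Lambda\|_2+\eta^{-1}\|h\|_1$.
\item[(iii)] If $\|h\|_\infty^2\mes(h\ne\tau)\le\eta\|h\|_2^2$, then $\|h-h_\Lambda\|_2\le\delta\|h\|_2$.
\end{itemize}
\end{proposition}

The proof rests on a lemma which carries information from $U$ to measures far from $U$.

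\begin{lemma}\label{l3.3}
For $s\in(0,1]$ and $\delta>0$ there is $\eta>0$ such that the following holds for all $\mu\in\cM_b$ with $\mu\ge s\mu_*$ and $\|\mu\|\le2$, and for all $h\in L^2(\mu)$.
\begin{itemize}
\item[(i)] If $\mu(h\ne\tau)\le\eta$ for some $\tau\in\cT(S)$, then $\int|f_\mu|\,|h-P_\mu h|\,d\mu\le\delta\|h\|_\mu$.
\item[(ii)] $\int|f_\mu|\,|P_\mu h|\,d\mu\le\delta\|P_\mu h\|_\mu+\eta^{-1}\int|h|\,d\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that one of the assertions fails for every $\eta=\frac1n$, with data $\mu_n$, $h_n$ and, in case (i), $\tau_n$. Write $P_n=P_{\mu_n}$. In case (i) normalize $\|h_n\|_{\mu_n}=1$ and set $k_n=h_n-P_nh_n$. In case (ii) set $k_n=P_nh_n$ and normalize $\|k_n\|_{\mu_n}=1$, which forces $\int|h_n|\,d\mu_n\le\sqrt2/n$. In both cases $\int|f_{\mu_n}k_n|\,d\mu_n>\delta$. Hence there are real Borel functions $g_n$ with $|g_n|\le1$ and
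\begin{equation}\label{e3.1}
 |\langle g_nf_{\mu_n},k_n\rangle_{\mu_n}|\ge\delta/2 .
\end{equation}

On the domain $\Omega=\{(z,t)\in\mathbb C^2:\re z>-\frac s4,\ |t|<\frac12\}$ define
\[
 w_n=1+z\,\frac{d\mu_*}{d\mu_n}+tg_n .
\]
Since $0\le d\mu_*/d\mu_n\le1/s$, we have $\re w_n\ge\frac14$. Let $\psi_n=\psi_{w_n}$ be given by Lemma \ref{l2.3}, and set
\[
 \Phi_n(z,t)=\begin{cases}\langle w_n(1-\psi_n),h_n\rangle_{\mu_n}&\text{in case (i)},\\
 \langle\psi_n,h_n\rangle_{\mu_n}=\langle\psi_n,k_n\rangle_{\mu_n}&\text{in case (ii)}.\end{cases}
\]
These functions are holomorphic and locally uniformly bounded on $\Omega$. In both cases Lemma \ref{l2.3} gives $\partial_t\Phi_n(0,0)=\langle g_nf_{\mu_n},k_n\rangle_{\mu_n}$.

Fix real $z>3/\varepsilon$ and $t\in(-\frac12,\frac12)$. The measure
\[
 \nu_n=z^{-1}w_n\mu_n=\mu_*+z^{-1}(1+tg_n)\mu_n
\]
belongs to $\cM_b$ and satisfies $\|\nu_n-\mu_*\|\le3/z<\varepsilon$. Moreover, $1-\psi_n=f_{\nu_n}$. In case (ii) it follows that $|\Phi_n(z,t)|\le(M+1)\int|h_n|\,d\mu_n\to0$.

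In case (i) let $E_n=\{h_n\ne\tau_n\}$ and $\nu_n'=\nu_n-1_{E_n}\nu_n$. Since $\nu_n(E_n)\to0$, we have $\nu_n'\in U$ for large $n$. Lemma \ref{l2.1}(ii) then gives, for all $c\in\mathbb C$,
\[
 \|f_{\nu_n}\|^2_{\nu_n}-M^2\nu_n(E_n)\le d(\nu_n')\le\|f_{\nu_n}-c\tau_n\|^2_{\nu_n'}\le\|f_{\nu_n}-ch_n\|^2_{\nu_n}.
\]
Minimizing over $c$ we get
\[
 |\Phi_n(z,t)|^2=z^2|\langle f_{\nu_n},h_n\rangle_{\nu_n}|^2\le z^2M^2\nu_n(E_n)\|h_n\|^2_{\nu_n}\to0 .
\]

Thus every locally uniform limit of a subsequence of $(\Phi_n)$ vanishes on a non-empty open subset of $\Omega\cap\R^2$, and hence on $\Omega$. By Montel's theorem $\Phi_n\to0$ locally uniformly. This contradicts \eqref{e3.1}.
\end{proof}

We pass to tori by the usual transference argument, cf.~\cite{CW}. The use of random translates in part (iii) follows Stein \cite{Ste}.

\begin{proof}[Proof of Proposition \ref{p3.2}]
Fix $s\in(0,1]$, and let $\eta_0$ be given by Lemma \ref{l3.3} with $\sqrt s$ in place of $\delta$. Let $\tau\in\cT(\Lambda)$ and $T\in\cT(\Z^n\setminus\Lambda)$. Choose $\pi(y)=x_0+\sum y_jx_j$ such that $\pi^{-1}(S)$ coincides with $\Lambda$ on the spectra of $\tau$ and $T$. For a function $h$ on $\T^n$ and $\theta\in\T^n$ define a function on $\Gamma$ by
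\[
 h_\theta=e_{x_0}\,h(\theta_1e_{x_1},\dots,\theta_ne_{x_n}).
\]
At each point of $\Gamma$, the averages of $|h_\theta|^p$ and $h_\theta\overline{T_\theta}$ over $\theta$ are $\|h\|_p^p$ and $\langle h,T\rangle$. We have $\tau_\theta\in\cT(S)$, while $1$ and all $T_\theta$ lie in $\cT(B)$ for one finite set $B$ disjoint from $S$.

As $S$ is closed, there is a compact neighbourhood $W$ of $0$ in $G$ with $(W-W)\cap(S-B)=\emptyset$. Let $\rho\in\cM_b$ be the probability measure with density proportional to $|\widehat{1_W}|^2$. Its Fourier transform vanishes outside $W-W$. So $1$ and all $T_\theta$ are orthogonal to $\cT(S)$ in $L^2(\rho)$. For $\mu=\rho+s\mu_*$ we obtain
\[
 \|\phi_\mu\|^2_\mu=1+s-d(\mu)\le1+s-d(\rho)=s .
\]
Since $1\le|f_\mu|+|\phi_\mu|$, both inequalities of Lemma \ref{l3.3} hold for this $\mu$ with $\eta=\eta_0$, with the factor $|f_\mu|$ omitted, and with $2\sqrt s$ in place of $\delta$.

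(i) Let $k=h_\theta-P_\mu h_\theta$. If $\mu(h_\theta\ne\tau_\theta)\le\eta_0$, then H\"older's inequality gives
\[
 \|k\|_\mu^2=\langle k,h_\theta\rangle_\mu\le\|k\|_{L^1(\mu)}^{1/2}\|k\|_\mu^{1/2}\|h_\theta\|_{L^4(\mu)}\le2s^{1/4}\|h_\theta\|^2_{L^4(\mu)} .
\]
The remaining $\theta$ form a set of measure at most $2\eta/\eta_0$, and for them $\|k\|^2_\mu\le2\|h_\theta\|^2_{L^4(\mu)}$. For all $\theta$ we have $|\langle h_\theta,T_\theta\rangle_\rho|=|\langle k,T_\theta\rangle_\rho|\le\|k\|_\mu\|T_\theta\|_\rho$. Integrating over $\theta$ and using H\"older's inequality again, we get
\[
 |\langle h,T\rangle|\le2\,(\sqrt s+2\eta/\eta_0)^{1/4}\,\|h\|_4\|T\|_2 .
\]
As $T$ is arbitrary, it suffices to choose first $s$ and then $\eta$ small.

(ii) Take $\tau=h_\Lambda$ and $T=h-\tau$, and let $b=d\rho/d\mu$. Since $P_\mu(bT_\theta)=0$, the function $k=P_\mu(bh_\theta)$ equals $P_\mu(b\tau_\theta)$. Therefore
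\[
 \|k\|_\mu\le\|\tau_\theta\|_\rho,\qquad\|\tau_\theta-k\|_\mu\le\|(1-b)\tau_\theta\|_\mu\le\sqrt s\,\|\tau_\theta\|_{\mu_*}.
\]
The second inequality of Lemma \ref{l3.3}, applied to $bh_\theta$, now yields
\[
 \int|\tau_\theta|\,d\rho\le\sqrt s\,\|\tau_\theta\|_{\mu_*}+2\sqrt s\,\|\tau_\theta\|_\rho+\eta_0^{-1}\int|h_\theta|\,d\rho .
\]
Integration over $\theta$ gives $\|\tau\|_1\le3\sqrt s\,\|\tau\|_2+\eta_0^{-1}\|h\|_1$.

(iii) Choose $\eta$ such that (i) holds with $2\eta$ and $\delta/2$. We may assume $\|h\|_\infty=1$. Take an integer $N$ with $1\le N\|h\|_2^2\le2$, and set $H=\sum_{j=1}^N\pm h(\theta^{(j)}\,\cdot\,)$, where the signs and the points $\theta^{(j)}\in\T^n$ are independent and uniformly distributed. The function $H$ coincides with an element of $\cT(\Lambda)$ outside a set of measure at most $2\eta$. Also
\[
 \E\|H\|_4^4\le N\|h\|_4^4+3N^2\|h\|_2^4\le14 .
\]
By (i),
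\[
 N\|h-h_\Lambda\|_2^2=\E\|H-H_\Lambda\|_2^2\le\tfrac14\delta^2\sqrt{14}\le\delta^2N\|h\|_2^2 .\qedhere
\]
\end{proof}

\section{Finite unions of cosets}

In view of Proposition \ref{p2.4}, Theorem \ref{t1.2} is a consequence of the following result.

\begin{theorem}\label{t4.1}
If {\rm(B)} holds, then $S$ is a finite union of cosets of closed subgroups.
\end{theorem}

We need three lemmas, one for each part of Proposition \ref{p3.2}. For a tuple $a=(a^0,\dots,a^r)$ of elements of an abelian group put
\[
 a^\sharp=a^0+\sum_{i=1}^r(a^i-a^0).
\]

\begin{lemma}\label{l4.2}
There is an integer $r\ge2$ such that the following holds whenever $\Lambda$ is a pattern or the set $S$ itself.
\begin{itemize}
\item[(i)] If $x+\sum_{j\in J}t_j\in\Lambda$ for all non-empty $J\subseteq\{1,\dots,r\}$, then $x\in\Lambda$.
\item[(ii)] If $A\neq\emptyset$ and $a^\sharp\in\Lambda$ for all $a\in A^{r+1}$, then $\Lambda$ contains the smallest coset containing $A$.
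\end{itemize}
\end{lemma}

\begin{proof}
(i) Passing to the preimage under $y\mapsto x+\sum y_jt_j$, we have to show that a pattern $\Lambda\supseteq\{0,1\}^r\setminus\{0\}$ contains $0$. Let $\eta$ belong to $\delta=\frac14$ in Proposition \ref{p3.2}. Take $N$ so large that the slit annulus
\[
 C=\{\varrho\,{\rm e}^{{\rm i}\varphi}:N^{-1}\le\varrho\le N,\ |\varphi|\le\pi-N^{-1}\}
\]
has standard complex Gaussian measure greater than $1-\eta$. By Runge's theorem there is a polynomial $p$ with $p(0)=0$ and $|p-1|\le\frac14$ on $C$.

Let $Z=r^{-1/2}(z_1+\dots+z_r)$ on $\T^r$. Obtain $\tau$ from $p(Z)$ by deleting all monomials with a repeated variable, so that $\tau\in\cT(\Lambda)$. The power $Z^k$ contains $O(r^{k-1})$ such monomials, with coefficients $O(r^{-k/2})$. Hence $\|p(Z)-\tau\|_2\to0$ as $r\to\infty$. By the central limit theorem we can fix $r$ such that $\mes(|\tau-1|>\frac12)\le\eta$.

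Set $h=\tau$ where $|\tau-1|\le\frac12$, and $h=1$ elsewhere. If $0\notin\Lambda$, then Proposition \ref{p3.2}(i) gives $\frac12\le|\widehat h(0)|\le\|h-h_\Lambda\|_2\le\frac38$, which is absurd.

(ii) Fix $a^0\in A$. We claim that $x=a^0+\sum_{i=1}^l(a^i-a^0)\in\Lambda$ for all $l\ge0$ and $a^i\in A$. For $l\le r$ this is the hypothesis, since $a^0$ may be repeated. For $l>r$ it follows by induction from (i) with $t_j=a^0-a^j$. Thus $a^0+H\subseteq\Lambda$, where $H$ is the semigroup generated by $A-a^0$. For $b,c\in H$, apply (i) with $x=a^0+b-c$ and $t_1=\dots=t_r=c$.
\end{proof}

We keep this $r$ fixed. The next proof uses linear combinations of Riesz products in the manner of Drury \cite{Dru} and M\'ela \cite{Mel}.

\begin{lemma}\label{l4.3}
For every positive integer $L$ there is $N$ with the following property. Each pattern $\Lambda\subseteq\Z^N$ containing the standard basis vectors contains a vector in $\{0,\pm1\}^N$ whose entries have sum $1$ and of which more than $L$ are non-zero.
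\end{lemma}

\begin{proof}
For $t\in[0,\frac12]$ the product $\prod_{k=1}^N(1+tz_k+t\bar z_k)$ has $L^1$ norm $1$. Its homogeneous part $h_t$ of degree $1$ therefore satisfies $\|h_t\|_1\le1$. Choose a real measure $\beta$ on $[0,\frac12]$ with $\int t\,d\beta=1$ and $\int t^j\,d\beta=0$ for $2\le j\le L$, and let $h=\int h_t\,d\beta(t)$.

If $\Lambda$ contains no vector of the required kind, then $h_\Lambda=z_1+\dots+z_N$. So $\|h_\Lambda\|_1\ge\|h_\Lambda\|_2^3\|h_\Lambda\|_4^{-2}\ge\sqrt{N/2}$. Proposition \ref{p3.2}(ii) with $\delta=\frac12$ gives $\sqrt{N/2}\le\frac12\sqrt N+\eta^{-1}\|\beta\|$, which is false for large $N$.
\end{proof}

Let $D\subseteq\Z^r$ consist of $0$ and the standard basis vectors, and let $\mathbf 1=(1,\dots,1)\in\Z^r$. In $(\Z^r)^n$ put $D_j=D^{j-1}\times\{\mathbf 1\}\times D^{n-j}$.

\begin{lemma}\label{l4.4}
There are numbers $\varepsilon_n\to0$ such that every pattern $\Lambda\subseteq(\Z^r)^n$ containing $D^n$ meets $D_j$ for all but at most $\varepsilon_nn$ indices $j$.
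\end{lemma}

The function $u\log|u|$ in the proof was suggested by the commutator theorem of Rochberg and Weiss \cite{RW}. Fourier coefficients of $|u|^{p-2}u$ are used for a related purpose in \cite{BOS}.

\begin{proof}
On $\T^r$ let $\omega=\frac1{2r}(z_1+\dots+z_r)$ and $u=c(1+\omega)$, where $c>0$ is such that $\|u\|_2=1$. Consider
\[
 \xi=\log|u|,\qquad\zeta=\overline{z_1\cdots z_r/u}
\]
as random variables with respect to $|u|^2d\mes$. Both are bounded, and $\xi$ has variance $v^2>0$. We have $\E\zeta=\widehat u(\mathbf 1)=0$, and $\beta:=\E\xi\zeta$ is the Fourier coefficient of $u\log|u|$ at $\mathbf 1$. Now
\[
 2(1+\omega)\log|1+\omega|=\omega+\sum_{k\ge2}\frac{(-\omega)^k}{k(k-1)}+(1+\omega)\log(1+\bar\omega),
\]
and the last term contains only monomials of degree at most $0$. Hence
\[
 \beta=\frac c2\,\frac{(-1)^r(r-2)!}{(2r)^r}\ne0 .
\]

Let $\tau=u\otimes\dots\otimes u\in\cT(D^n)$. With respect to $|\tau|^2d\mes$, the $n$ blocks of variables give independent copies $(\xi_j,\zeta_j)$ of $(\xi,\zeta)$. Put $W_n=\sum_j(\xi_j-\E\xi)$ and $h=\tau\,1_{\{W_n\le0\}}$. Since $|\tau|=\exp(n\E\xi+W_n)$, the central limit theorem gives
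\[
 \|h\|_2^2\to\tfrac12,\qquad\|h\|_\infty^2\mes(h\ne\tau)\le\E\big({\rm e}^{-2W_n}1_{\{W_n>0\}}\big)\to0 .
\]
By Proposition \ref{p3.2}(iii), $\|h-h_\Lambda\|_2\to0$ uniformly over the patterns in question.

The functions $T_j=\tau\bar\zeta_j$ are orthonormal, and $T_j\in\cT(D_j)$. By symmetry $\langle h,T_j\rangle$ does not depend on $j$, and
\[
 \sqrt n\,\langle h,T_j\rangle=\E\Big(1_{\{W_n\le0\}}\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\Big)\longrightarrow-\frac{\beta}{v\sqrt{2\pi}}\ne0 .
\]
Here we used the joint central limit theorem and the boundedness of second moments. If $\Lambda$ misses $l$ of the sets $D_j$, then Bessel's inequality gives $l\,|\langle h,T_1\rangle|^2\le\|h-h_\Lambda\|_2^2$. So $l/n\to0$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4.1}]
The closure of a coset contained in $S$ is again such a coset, so closedness of the subgroups can be ignored. Suppose that $S$ is not a finite union of cosets. Then there is an ultrafilter $\mathcal U$ on $G$ such that $S\in\mathcal U$, while no coset contained in $S$ belongs to $\mathcal U$. By Lemma \ref{l4.2}(ii), the sets
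\[
 \{a\in A^{r+1}:a^\sharp\notin S\},\qquad A\in\mathcal U,
\]
are non-empty. They form a filter base, which we extend to an ultrafilter $\mathcal V$ on $G^{r+1}$. Each coordinate projection maps $\mathcal V$ to $\mathcal U$.

Call the elements of $\Z^{r+1}$ \emph{letters}, and denote the standard basis vectors by $\bv_0,\dots,\bv_r$. A \emph{word} is a finite sequence of letters, and its \emph{weight} is the sum of all their entries. Words of equal length are added entrywise, and juxtaposition means concatenation. For a letter $y$ and $a\in G^{r+1}$ write $y\cdot a=\sum_iy^ia^i$. The word $(y_1,\dots,y_l)$ is \emph{good} if
\[
 \lim_{a_1\to\mathcal V}\cdots\lim_{a_l\to\mathcal V}1_S(y_1\cdot a_1+\dots+y_l\cdot a_l)=1 .
\]
This notion has three properties.
\begin{itemize}
\item[(a)] The good words of length $l$ form a pattern in $\Z^{(r+1)l}$. Indeed, for finitely many words one can choose $a_1,\dots,a_l$ successively so that all the limits are attained.
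\item[(b)] Goodness is not affected by inserting or deleting zero letters. Nor is it affected by replacing a letter $\pm\bv_i$ with a letter $\pm\bv_{i'}$ of the same sign, since all projections of $\mathcal V$ agree.
\item[(c)] The one-letter word $(\bv_0)$ is good. The word $y^*$ consisting of the single letter $(1-r,1,\dots,1)$ is not good.
\end{itemize}
We shall show that $y^*$ is good after all.

\emph{Step 1: long good words.} Apply Lemma \ref{l4.3} to the pattern of those $x\in\Z^N$ for which $(x_1\bv_0,\dots,x_N\bv_0)$ is good. We obtain good words $(\epsilon_1\bv_0,\dots,\epsilon_n\bv_0)$ of weight $1$, with $\epsilon_j=\pm1$ and $n$ arbitrarily large. Let $\alpha_j$ and $\beta_j$ be the parts of such a word before and after its $j$-th letter.

\emph{Step 2: replacing one letter.} A \emph{unit word} is a word with one entry $1$ and all other entries $0$. Let $b=(b^0,\dots,b^r)$ be a tuple of unit words of length $r+1$. Map $(x_1,\dots,x_n)\in(\Z^r)^n$ to the concatenation of the words
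\[
 \epsilon_j\Big(b^0+\sum_{i=1}^rx_{j,i}(b^i-b^0)\Big),\qquad j=1,\dots,n .
\]
The preimage of the good words is a pattern. By (b) it contains $D^n$, and it meets $D_j$ only if $\alpha_j(\epsilon_jb^\sharp)\beta_j$ is good.

The number of tuples $b$ does not depend on $n$. So for large $n$ Lemma \ref{l4.4} provides one index $j$ for which $\alpha_j(\epsilon_jb^\sharp)\beta_j$ is good for all $b$. Fix this index and write $\alpha,\epsilon,\beta$ for $\alpha_j,\epsilon_j,\beta_j$.

Any $r+1$ unit words occupy at most $r+1$ positions. Hence, by (b), $\alpha(\epsilon b^\sharp)\beta$ is good for all tuples $b$ of unit words of an arbitrary common length $l$. The smallest coset containing the unit words of length $l$ consists of all words of length $l$ and weight $1$. Lemma \ref{l4.2}(ii) therefore shows that
\begin{equation}\label{e4.1}
 \alpha y\beta\ \text{is good for every word $y$ of weight $\epsilon$.}
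\end{equation}

\emph{Step 3: removing $\alpha$ and $\beta$.} Let $\alpha'$ be $\alpha$ followed by the letter $(\epsilon-1)\bv_0$. The weights of $\alpha'$ and $\beta$ add up to $0$. Write the word $\alpha'\cdots\alpha'\,y^*\beta\cdots\beta$, with $r$ copies of each of $\alpha'$ and $\beta$, as $x+t_1+\dots+t_r$. Here $x$ retains only $y^*$, and $t_j$ retains only the $j$-th copies of $\alpha'$ and $\beta$, all other letters being replaced by zero.

Let $J\subseteq\{1,\dots,r\}$ have $k\ge1$ elements. Up to zero letters, $x+\sum_{j\in J}t_j$ consists of $k$ copies of $\alpha'$, then $y^*$, then $k$ copies of $\beta$. This word has the form $\alpha y\beta$ with $y$ of weight $\epsilon$, so it is good by \eqref{e4.1}. By Lemma \ref{l4.2}(i), $x$ is good. Hence $y^*$ is good, which contradicts (c).
\end{proof}

\section{Periodic observations}

In this section $G$ is $\Z$ or $\R$, and $e_x(\gamma)={\rm e}^{{\rm i}x\gamma}$. Let $a\in G$ be positive, let $A\subseteq G$ consist of $m$ numbers which are pairwise incongruent modulo $a$, and let $\Pi=A+a\Z$. Let $K$ be the subgroup of $\Gamma$ generated by $2\pi/a$.

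\begin{theorem}\label{t5.1}
Let $S=\Pi\cup F$ with $F$ finite, and assume $({\rm I}_x)$ for all $x\in F\cup\{0\}$. Then $S$ is strongly stable at every non-degenerate $\mu_0$, and $d$ is Lipschitz near $\mu_0$. If $F=\emptyset$, this holds at every $\mu_0\in\cM$.
\end{theorem}

We prepare the proof with two lemmas. The first extends the description of $[\cT(\Pi)]_\mu$ used for $m=1$ in \cite[Section 7]{FK}. Write $\mu=\int\mu^\gamma\,d\tilde\mu(\gamma)$, where $\tilde\mu$ is the image of $\mu$ in $\Gamma/K$ and $\mu^\gamma$ is a probability measure on the coset $\gamma$.

\begin{lemma}\label{l5.2}
Let $q\in\cT(G)$.
\begin{itemize}
\item[(i)] For $\tilde\mu$-a.e. $\gamma$ we have $R^\Pi_\mu q=R^A_{\mu^\gamma}q$ $\mu^\gamma$-a.e.
\item[(ii)] If $\mu$ is non-degenerate and $0\ne q\in\cT(G\setminus\Pi)$, then $N^\Pi_\mu(q)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The space $\cT(a\Z)$ is dense in $L^2(\tilde\mu)$. So $k\in L^2(\mu)$ is orthogonal to $\cT(\Pi)$ if and only if it is orthogonal to $\cT(A)$ in $L^2(\mu^\gamma)$ for a.e. $\gamma$. Let $p$ be equal to $P^A_{\mu^\gamma}q$ on each coset $\gamma$. This function is measurable, as one sees by using the pseudo-inverse of the Gram matrix, and it is square integrable. It is orthogonal to every such $k$, and $q-p$ is such a $k$.

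(ii) If $N_\mu^\Pi(q)=0$, then by (i) $q=\sum_{\alpha}e_\alpha g_\alpha$ $\lambda$-a.e. with $K$-periodic functions $g_\alpha$. So $q$ is annihilated by the product of the operators $g\mapsto g(\cdot+2\pi/a)-e_\alpha(2\pi/a)g$, $\alpha\in A$. But this product multiplies each $e_x$, $x\notin\Pi$, by a non-zero number.
\end{proof}

The second lemma rests on the classical fact, going back to Jacobi, that a least squares solution is an average of solutions of square subsystems, cf.~\cite{BT}.

\begin{lemma}\label{l5.3}
For $x\in G$ the following assertions are equivalent:
\begin{itemize}
\item[(i)] Condition $({\rm I}_x)$ holds.
\item[(ii)] The functions $R_\mu^\Pi e_x$, $\mu\in\cM$, are uniformly bounded.
\item[(iii)] The functions $R_\sigma^\Pi e_x$, where $\sigma\in\cM$ has finite support in $K$, are uniformly bounded.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $m\ge1$. Let $\sigma_0$ be the counting measure of $\{2\pi j/a:0\le j<m\}$. By Vandermonde's determinant, the $e_\alpha$ are linearly independent in $L^2(\sigma_0)$.

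(i) $\to$ (ii). By Lemma \ref{l5.2}(i) and a translation, it suffices to bound $P^A_\sigma e_x$ for measures $\sigma$ on $K$. By Lemma \ref{l2.1}(i) we may replace $\sigma$ with $\sigma+t\sigma_0$, and so assume that the Gram matrix of the $e_\alpha$ is invertible. Apply Cramer's rule and the Cauchy--Binet formula to the normal equations. They show that the coefficient vector of $P_\sigma^Ae_x$ is the average of the solutions of the non-singular systems \eqref{e1.1}, with weights proportional to
\[
 \big|\det({\rm e}^{2\pi{\rm i}\alpha k_j/a})\big|^2\prod_j\sigma(\{2\pi k_j/a\}).
\]

(ii) $\to$ (iii) is trivial.

(iii) $\to$ (i). Let $\sigma$ be the counting measure of the nodes $2\pi k_j/a$ of a non-singular system. By Lemma \ref{l2.1}(i), the coefficient vector of $P^A_{\sigma+t\sigma_0}e_x$ tends to the solution $(c_\alpha)$ as $t\to0$. Hence $\sum c_\alpha e_\alpha$ is bounded on the support of $\sigma_0$ independently of the nodes. This bounds $(c_\alpha)$.
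\end{proof}

We may and shall take $F$ disjoint from $\Pi$. Since $[\cT(S)]_\mu=[\cT(\Pi)]_\mu+\cT(F)$, we have
\begin{equation}\label{e5.1}
 f_\mu=R^\Pi_\mu q_\mu,\qquad q_\mu=\sum_{x\in F\cup\{0\}}c_x(\mu)e_x,\qquad c_0(\mu)=1,
\end{equation}
where $q_\mu$ is any minimizer of $N^\Pi_\mu$ on $1+\cT(F)$. This formula does not use the periodicity of $\Pi$.

\begin{proof}[Proof of Theorem \ref{t5.1}]
By Lemma \ref{l5.3} there is $M$ such that $|R^\Pi_\mu q|\le M\|q\|_\infty$ for all $\mu$ and all $q$ in the finite-dimensional space $\cT(F\cup\{0\})$. If $F=\emptyset$, Corollary \ref{c2.2} applies at once. In general Lemma \ref{l2.1} gives
\[
 N^\Pi_\mu(q)\ge N^\Pi_{\min(\mu,\mu_0)}(q)\ge N^\Pi_{\mu_0}(q)-M^2\|q\|_\infty^2\|\mu-\mu_0\| .
\]
By Lemma \ref{l5.2}(ii), the right-hand side is at least $c\|q\|_\infty^2$ for some $c>0$ and all $\mu$ near $\mu_0$. Since $N^\Pi_\mu(q_\mu)\le\|\mu\|$, the functions $q_\mu$, and with them $f_\mu$, are uniformly bounded near $\mu_0$. Apply Corollary \ref{c2.2}.
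\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.3}]
For $G=\Z$ and fixed $x$ there are only finitely many different systems \eqref{e1.1}, so $({\rm I}_x)$ always holds. By Theorem \ref{t5.1}, (i) implies (ii) and (iv). Clearly (ii) implies (iii). If (i) fails, then $S$ is not a finite union of cosets, so (B) fails by Theorem \ref{t4.1}. Proposition \ref{p2.4} gives the final assertion and shows that (iv) fails. Taking $\nu=\lambda$ in Definition \ref{d1.1}(ii), we see that (iii) fails as well.
\end{proof}

At degenerate measures, (R2) can fail even for the sets of Theorem \ref{t1.3}(i).

\begin{example}\label{e5.4}
Let $G=\Z$, $\Pi=1+2\Z$ and $F=\{-2,2\}$. Put $\gamma_k=2^{-k}$ and $\mu_0=\sum_{k\ge1}2^{-k}\delta_{\gamma_k}$. For $\beta\ne\frac\pi4$ close to $\frac\pi4$ and $0<t<\frac1n$ set
\[
 \mu_n=\mu_0-2^{-n}\delta_{\gamma_n}+\big(\tfrac1n\delta_\beta+\tfrac1n\delta_{-\beta}+t\delta_{\gamma_n}\big)*(\delta_0+\delta_\pi).
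\]
For $q\in1+\cT(F)$, Lemma \ref{l5.2}(i) gives $(R^\Pi_{\mu_n}q)(\gamma_n)=q(\gamma_n)$ and
\[
 N^\Pi_{\mu_n}(q)=\tfrac2n\big(|q(\beta)|^2+|q(-\beta)|^2\big)+2t|q(\gamma_n)|^2 .
\]
So $f_{\mu_n}(\gamma_n)\to1-\cos(2\gamma_n)/\cos(2\beta)$ as $t\to0$. For each $n$ we can choose first $\beta$ and then $t$ such that $d(\mu_n,\mu_0)>n$. Yet $\mu_0\ll\mu_n$ and $\lim\|\mu_n-\mu_0\|=0$.
\end{example}

\section{Observations on the real line}

Let $G=\R$ and assume (B). By Theorem \ref{t4.1}, $S=\Pi\cup F$, where $\Pi$ is a union of progressions $\Pi_j=x_j+a_j\Z$, $a_j>0$, $1\le j\le m$, and $F$ is finite and disjoint from $\Pi$. Finite sets have the form required in Theorem \ref{t1.4}, so let $m\ge1$.

After splitting the progressions we may assume that they are distinct and that any two of the $a_j$ are equal or incommensurable. Then two of the progressions have at most one common point. Put $\kappa_j=2\pi/a_j$, $K_j=\kappa_j\Z$ and $K=K_1+\dots+K_m$.

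\begin{lemma}\label{l6.1}
The functions $R^\Pi_\sigma1$, where $\sigma\in\cM$ has finite support in $K$, are uniformly bounded. If all $a_j$ are equal, the same holds for $R^\Pi_\sigma e_x$, $x\in F$.
\end{lemma}

\begin{proof}
Since $K$ is countable, there is a finite set $Y\subseteq\R$, whose points are pairwise incongruent modulo $K$, such that $(e_x(y))_{x\in F\cup\{0\},\,y\in Y}$ is an invertible square matrix. Fix $\mu_*\in U\cap\cM_b$. Let $\Sigma$ be the support of $\sigma$, let $I=(-t,t)$, and put
\[
 E_t=\bigcup_j(Y+\Sigma+K_j+I),\qquad
 \mu_t=1_{\R\setminus E_t}\mu_*+\sum_{y\in Y}\sum_{\kappa\in\Sigma}\sigma(\{\kappa\})1_{y+\kappa+I}\lambda .
\]
Both $\mu_*(E_t)$ and $\mu_t(E_t)$ tend to $0$ with $t$. Take $t$ so small that $\mu_t\in U$ and that each of the sets $(Y+\Sigma)-(Y+\Sigma)+K_j$ meets $(-2t,2t)$ only at $0$.

For $y\in Y$ and a Borel set $B\subseteq I$, the set $y+\Sigma+B$ then coincides $\mu_t$-a.e. with the $K_j$-periodic set $y+\Sigma+B+K_j$. Hence $e_s1_{y+\Sigma+B}\in[\cT(\Pi_j)]_{\mu_t}$ for all $s\in\Pi_j$. It follows that, for a.e. $u\in I$, the function $f_{\mu_t}(y+u+\cdot)$ is orthogonal to $\cT(\Pi)$ in $L^2(\sigma)$. On the other hand, $q_{\mu_t}-f_{\mu_t}$ is a $\mu_t$-a.e. limit of elements of $\cT(\Pi)$, by \eqref{e5.1}. Therefore, for a.e. $u\in I$ and all $y\in Y$,
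\[
 f_{\mu_t}(y+u+\cdot)=\sum_{x\in F\cup\{0\}}c_x(\mu_t)\,e_x(y+u)\,R^\Pi_\sigma e_x\quad\text{on }\Sigma .
\]
The left-hand side is bounded by $M$. Inverting the matrix $(e_x(y))$ we obtain
\begin{equation}\label{e6.1}
 |c_x(\mu_t)|\,|R^\Pi_\sigma e_x|\le CM,\qquad x\in F\cup\{0\},
\end{equation}
where $C$ does not depend on $\sigma$ or $t$. For $x=0$ this is the first assertion.

Now let all $a_j$ be equal and let $x\in F$. We claim that $\mu_*$ can be chosen non-degenerate with $c_x(\mu_*)\ne0$. Let $\rho$ be a probability measure whose density is a Fej\'er kernel. Choose the support of its Fourier transform so small that, in $L^2(\rho)$, $1$ is orthogonal to $\cT(S)$ and $e_x$ is orthogonal to $e_{-x}$ and $\cT(S\setminus\{x\})$. If $\mu$ dominates a positive multiple of $\rho$, then $\mu$ is non-degenerate and $c_x(\mu)=-\langle\phi_\mu,e_x\rangle_\rho$.

Put $\rho_v=(1+v\re e_x)\rho$. By Lemma \ref{l2.3}, the derivative of $c_x(\rho_v)$ at $v=0$ is $-\frac12$. Fix $v\in(0,1)$ with $c_x(\rho_v)\ne0$. The function $z\mapsto c_x(z\mu_*+\rho_v)$ is continuous at $0$ by Lemma \ref{l2.1}(i), and it is real analytic on $(0,\infty)$ by Lemma \ref{l2.3}. So it is non-zero for some $z$ which is large enough that $\mu_*+z^{-1}\rho_v\in U$. This proves the claim.

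With this choice of $\mu_*$, the measures $\mu_t$ and $\mu_*$ agree outside the $K$-periodic set $E_t$. Lemma \ref{l5.2}(i) gives
\[
 |N^\Pi_{\mu_t}(q)-N^\Pi_{\mu_*}(q)|\le\|q\|_\infty^2\big(\mu_t(E_t)+\mu_*(E_t)\big).
\]
The form $N^\Pi_{\mu_*}$ is positive definite on $\cT(F\cup\{0\})$ by Lemma \ref{l5.2}(ii). Hence $c_x(\mu_t)\to c_x(\mu_*)$, and the second assertion follows from \eqref{e6.1}.
\end{proof}

\begin{lemma}\label{l6.2}
All $a_j$ are equal.
\end{lemma}

\begin{proof}
Suppose that $a_1/a_2$ is irrational. Put $b_j=e_{x_j}(\kappa_j)$. Then $b_j\ne1$, because $0\notin\Pi_j$. There is an additive map $\ell:K\to\R$ such that all $\ell_j=\ell(\kappa_j)$ are non-zero, ${\rm e}^{{\rm i}\ell_1}=b_1$ and ${\rm e}^{{\rm i}\ell_2}=b_2$. Indeed, extend $\kappa_1,\kappa_2$ to a basis of the rational span of $K$. Each value of $\ell$ on this basis may be chosen from an infinite set, and $\prod_j\ell_j$ is a non-zero polynomial in these values. Replacing $(\kappa_j,b_j)$ with $(-\kappa_j,\bar b_j)$ where necessary, we assume $\ell_j>0$. Let
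\[
 L=\ell_1+\dots+\ell_m,\qquad K'=\{\kappa\in K:0\le\ell(\kappa)<L\}.
\]

Let $\nu\ne0$ be a finitely supported complex measure on $K$ which annihilates $\cT(\Pi)$. Its restriction to each coset of $K_1$ annihilates $e_{x_1}$. Hence $\nu=(\delta_{\kappa_1}-b_1\delta_0)*\nu'$ with $\nu'$ finitely supported. The transform of the first factor vanishes only on $\Pi_1$. So for $j\ge2$ the almost periodic sequence $k\mapsto\int e_{x_j+a_jk}\,d\nu'$ vanishes with at most one exception, and therefore identically.

Repeating this argument, we split off all $m$ factors $\delta_{\kappa_j}-b_j\delta_0$. Convolution with the $j$-th factor increases the oscillation of $\ell$ over the support by $\ell_j$. Thus $\nu$ is not supported in $K'$. Consequently, on every finite subset of $K'$ the function $1$ coincides with an element of $\cT(\Pi)$.

Let $\Sigma\subseteq K$ be finite, and let $\sigma$ and $\sigma'$ be the counting measures of $\Sigma$ and $\Sigma\cap K'$. The functions $R^\Pi_{\sigma'+t\sigma}1$ are restrictions to $\Sigma$ of elements of $1+\cT(\Pi)$. They are uniformly bounded by Lemma \ref{l6.1}. As $t\to0$ they tend to $0$ on $\Sigma\cap K'$, by Lemma \ref{l2.1}(i). The operator $\Delta_jg=g(\cdot+\kappa_j)-b_jg$ annihilates $\cT(\Pi_j)$. So a diagonal argument yields a bounded function $f$ on $K$ with
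\[
 f=0\ \text{on }K',\qquad\Delta_1\cdots\Delta_mf=b:=\prod_j(1-b_j)\ne0 .
\]

The function $f_+=f1_{\{\ell\ge0\}}$ then satisfies $\Delta_1\cdots\Delta_mf_+=b1_{\{\ell\ge0\}}$. On functions with $\ell$ bounded below on their support, $\Delta_j$ has the inverse $g\mapsto\sum_{n\ge0}b_j^ng(\cdot-(n+1)\kappa_j)$. It follows that $f_+(\kappa)=b\,V(\ell(\kappa)-L)$, where
\[
 V(u)=\sum_{\substack{n_1,\dots,n_m\ge0\\ n_1\ell_1+\dots+n_m\ell_m\le u}}b_1^{n_1}\cdots b_m^{n_m}.
\]
This is a right continuous step function whose jumps lie in $\ell(K)=\ell(K)-L$. Hence $V$ is bounded. For $\re z>0$,
\[
 z\int_0^\infty V(u)\,{\rm e}^{-zu}\,du=\prod_{j=1}^m\big(1-b_j{\rm e}^{-z\ell_j}\big)^{-1}.
\]
Let $z={\rm i}+t$ with $t\downarrow0$. The left-hand side is $O(t^{-1})$. The right-hand side has modulus at least $2^{2-m}(\ell_1\ell_2)^{-1}t^{-2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1.4}]
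The first assertion is contained in Theorem \ref{t5.1}. If $S$ is not generically explosive, then (B) holds by Proposition \ref{p2.4}. By Lemma \ref{l6.2}, $S=(A+a\Z)\cup F$. Lemmas \ref{l6.1} and \ref{l5.3} give $({\rm I}_x)$ for all $x\in F\cup\{0\}$.
\end{proof}

We do not have a list of all sets $A$ satisfying $({\rm I}_x)$, but the condition is often easy to test. Part (c) below shows that the converse of Theorem \ref{t1.2} is false for $G=\R$.

\begin{example}\label{e6.3}
Let $a=1$.

(a) Suppose that all differences of elements of $A$ are rational. Up to unimodular factors in the rows, only finitely many matrices occur in \eqref{e1.1}. So $({\rm I}_x)$ holds for every $x$.

(b) Let $A=\{\alpha,2\alpha,\dots,m\alpha\}$ with $\alpha$ irrational, and let $x=0$. The solution of a non-singular system satisfies $1-\sum_kc_{k\alpha}z^k=\prod_j(1-{\rm e}^{-2\pi{\rm i}\alpha k_j}z)$. So $({\rm I}_0)$ holds, and $A+\Z$ is strongly stable at every $\mu_0$.

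(c) Let $A=\{-\alpha,\alpha\}$ with $\alpha$ irrational, and let $x=0$. For $k_1=-k_2=k\ne0$ the solution is $c_{\pm\alpha}=(2\cos2\pi\alpha k)^{-1}$, which is unbounded in $k$. By Lemmas \ref{l5.3} and \ref{l6.1}, (B) fails for $A+\Z$. So this set is generically explosive.
\end{example}

\end{document}
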